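\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Gw}{\Gamma_{\mathrm{wc}}}
\newcommand{\Gm}{\Gamma_{\mathrm{ms}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{Sharp Noise Gains for Time Encoding of FRI Signals With and Without the Zero Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic finite-rate-of-innovation (FRI) signal can be acquired by a kernel that passes $K$ harmonics, followed by an integrate-and-fire time encoding machine. Naaman, Mulleti, and Eldar observed numerically that recovery is more robust when the kernel rejects the zero frequency. We determine the order of this improvement. We study the Cram\'er--Rao bound for the Fourier coefficients, treated as free parameters, under Gaussian timing jitter and in the worst case over pulse streams with no separation. The ratio $\lambda=c/b<1$ of the a priori amplitude bound to the bias is fixed. Without the zero frequency, $2K+1$ firings per period give the optimal order of mean-square error, and the gain in the worst noise direction stays bounded exactly when $b>2c$. With the zero frequency, positive pulses, and one observed period at a nominal rate of $2K+2$ firings, the mean-square error is larger by a factor of order $K^{2\lambda}$, $K\log K$, or $K^{4\lambda-1}$, according as $\lambda$ is below, at, or above $1/2$. No bounded increase of the rate removes this loss. For $b>2c$, however, it disappears when the last of $2K+2$ recorded firings is taken a fixed number of firings past the end of the period. This holds for pulses of either sign.
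\end{abstract}

\section{Introduction}
A sampling theorem tells us how many measurements determine a signal. A converter can operate near that number only if the reconstruction tolerates measurement errors. The distinction matters for time encoding, where the signal itself chooses the sampling instants.

An integrate-and-fire time encoding machine (IF-TEM) fires whenever the integral of its biased input has grown by a fixed amount \cite{lazar}. Its standard analysis requires the longest possible interval between firings to be shorter than the Nyquist interval \cite{lazar,si}. If the input is bounded by $c$ and the bias is $b$, this amounts to oversampling by the factor $b/(b-c)$.

Streams of $L$ pulses are the basic finite-rate-of-innovation (FRI) signals \cite{vetterli}. Rudresh et al.\ \cite{rudresh} proposed to filter such a stream with a sum-of-sincs kernel \cite{tur} that passes the harmonics $|k|\le K$, and to compute its Fourier series coefficients (FSCs) from the firings. Naaman, Mulleti, and Eldar \cite{fritem} proved that $2K+2$ firings in a period make this linear system invertible; see also Kamath et al.\ \cite{kamath}. The same paper \cite{fritem} introduced a second kernel, which rejects $k=0$, and reported a better condition number and an error lower by 2--6~dB. For off-grid delays, its guarantee for this kernel asks for $4L+2$ firings instead of $2L+2$. The second kernel was later used in hardware, together with a better conditioned formulation based on partial sums \cite{hardware}. In \cite{fritem,hardware}, the comparisons of conditioning rest on simulations and informal arguments. We ask how much the removal of the zero frequency can gain, and how far the firing rate can be lowered before either design becomes unstable.

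Without the zero frequency, the linear step is trigonometric interpolation at irregular nodes. Kadec's $1/4$ theorem \cite{kadec} has polynomial versions due to Marzo and Seip \cite{marzo} and to Yu and Townsend \cite{yu}, and the latter also treat proportional oversampling. Beyond the $1/4$ threshold, Chen et al.\ \cite{chen} confirmed the 2-norm growth conjectured by Austin and Trefethen \cite{austin} up to a logarithm. These results concern arbitrary bounded perturbations of a grid. They do not use the structure of firing instants, and they do not cover the linear trend that the zero frequency creates in the integrator. We follow the idea, due to Pavlov \cite{pavlov} and used for polynomials by Chui and Zhong \cite{chui}, of reading stability from the size of a product that vanishes at the nodes.

We prove three results on the estimation of the FSCs under timing jitter. Fix $\lambda=c/b<1$, and let the encoder fire $2K+r$ times per period on zero input, with $r$ at most a small multiple of $K$. The mean-square gain and the worst-direction gain are normalized so that order one is optimal.
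\begin{enumerate}
\item Without the zero frequency, we find the exact worst-case order of both gains for every integer $r\ge1$ in this range (Theorem~\ref{thm:B}). The mean-square gain is bounded. The worst-direction gain has a transition at $b=2c$, which is the counterpart of Kadec's threshold.
\item With the zero frequency and the firings of one period, the worst-case mean-square gain is at least of order $(K/r)^{1+2\lambda}/K$ for every real $r\ge2$ in this range (Theorem~\ref{thm:A}). For positive pulses, we obtain the exact order for integer $r$ when $b>2c$, and for every $\lambda$ when $r=2$. Thus removing the zero frequency can gain a power of $K$.
\item For $b>2c$, the same order of improvement is available without removing the zero frequency. It suffices to record $2K+1$ consecutive firings and one firing slightly past the period (Theorem~\ref{thm:late}). With $K=L$, this recovers $L$ signed off-grid pulses from $2L+2$ recorded firings, with both gains bounded.
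\end{enumerate}
All noise bounds concern the linear step. We do not analyze the subsequent estimation of the delays from noisy FSCs.

Section~\ref{sec:problem} defines the model and the gains. Sections~\ref{sec:B} and~\ref{sec:A} treat the kernels without and with the zero frequency, and Section~\ref{sec:concl} concludes. The technical estimates are proved in the appendices.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

\subsection{Signal Model and Time Encoding Machine}
We scale time so that the period is $2\pi$, and write $\TT=\mathbb{R}/2\pi\mathbb{Z}$. The signal is
\[
x(t)=\sum_{p\in\mathbb{Z}}\sum_{\ell=1}^{L}a_\ell\,h(t-\tau_\ell-2\pi p),\qquad |a_\ell|\le a_{\max},
\]
where $h$ is a real integrable pulse or a Dirac impulse, in which case $\|h\|_1=1$. Hence $x$ is a real measure on $\TT$ with total variation $\|x\|\le M:=La_{\max}\|h\|_1$. Let $\cX$ be the set of all measures satisfying this bound, and let $\cX_+$ consist of the nonnegative ones. We write $\delta_\tau$ for the unit mass at $\tau$.

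Let $D_K(t)=\sum_{|k|\le K}e^{jkt}$. The filtered signal is $y(t)=\int_\TT g(t-\tau)\,dx(\tau)$, where
\[
g=\frac{D_K}{2\pi}\quad(\text{kernel A})\qquad\text{or}\qquad g=\frac{D_K-1}{2\pi}\quad(\text{kernel B}).
\]
These kernels lead to the matrices $\mathbf{A}$ and $\mathbf{B}$ of \cite{fritem}. In both cases $|y|\le c:=(2K+1)M/2\pi$, which is the a priori bound used there for kernel A.

The IF-TEM has bias $b>c$, integrator constant $\kappa$, and threshold $\delta$. It fires when the phase
\[
\theta(t)=\theta_0+\frac{1}{\kappa\delta}\int_0^t\bigl(b+y(s)\bigr)\,ds
\]
is an integer. The initial state $\theta_0$ is unknown. We set
\[
\lambda=\frac cb,\qquad \rho=\frac{2\pi b}{\kappa\delta}=2K+r,\qquad R=\frac Kr,\qquad q=\frac{x}{\kappa\delta}.
\]
The nominal rate $\rho$ is the number of firings per period on zero input. The rate condition of \cite{fritem} reads $\rho\ge(2K+2)/(1-\lambda)$.

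Throughout, $\lambda\in(0,1)$ is fixed and $1\le r\le\varepsilon K$, where $\varepsilon=\varepsilon(\lambda)>0$ is sufficiently small. The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $\lambda$ and on any fixed exponent in a statement. From the definitions,
\begin{equation}
\theta'(t)=\frac1{2\pi}\Bigl(\rho_0+\int_\TT D_K(t-\tau)\,dq(\tau)\Bigr)\asymp K,
\label{eq:phase}
\end{equation}
where $\rho_0=\rho$ for kernel A and $\rho_0=\rho-q(\TT)$ for kernel B. Moreover,
\begin{equation}
\|q\|\le\frac{M}{\kappa\delta}=\frac{\lambda\rho}{2K+1}\le\lambda+\frac1{2R}<1 .
\label{eq:mass}
\end{equation}
Conversely, every $q$ with $\|q\|\le\lambda$ comes from a signal in $\cX$. The phase gained in one period, $\Theta=\theta(t+2\pi)-\theta(t)$, equals $\rho+q(\TT)$ for kernel A and $\rho$ for kernel B.

\subsection{Problem Formulation}
For $2m\in\{0,1,2,\dots\}$, let $\cP_m$ be the space of real trigonometric polynomials with frequencies $-m,-m+1,\dots,m$. The function $Y(t)=\kappa\delta\,\theta(t)-bt$ satisfies $Y'=y$ and belongs to
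\[
\cV=\cP_K+\mathbb{R}\,t\quad(\text{kernel A}),\qquad \cV=\cP_K\quad(\text{kernel B}).
\]
At the $n$th firing, $Y(t_n)=n\kappa\delta-bt_n$ up to a common constant. Computing the FSCs is therefore interpolation in $\cV$. This is the partial-sum formulation of \cite{hardware}.

Suppose that the firings in a finite set $\cT$, contained in two periods, are recorded with independent $\mathcal N(0,\sigma^2)$ errors. Changing $Y$ by $P\in\cV$ changes $y$ by $P'$ and, to first order, moves $t_n$ by $-P(t_n)/(b+y(t_n))$. The Fisher information is thus the quadratic form
\[
\sum_{t_n\in\cT}\frac{P(t_n)^2}{\sigma^2(b+y(t_n))^2}\asymp\frac1{b^2\sigma^2}\sum_{t_n\in\cT}P(t_n)^2 .
\]
Let $G$ map a data vector on $\cT$ to the derivative, in $L^2(\TT)$, of its least-squares fit in $\cV$. We define the \emph{worst-direction gain} and the \emph{mean-square gain} by
\begin{equation}
\Gw=\frac{\|G\|^2}{K}=\sup_{0\ne P\in\cV}\frac{\|P'\|_2^2}{K\sum_{t_n\in\cT}P(t_n)^2},
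\qquad
\Gm=\frac{\|G\|_{\HS}^2}{K^2},
\label{eq:gains}
\end{equation}
where HS denotes the Hilbert--Schmidt norm. Both are infinite if the samples do not determine $P$. By Parseval's identity, the Cram\'er--Rao matrix of the FSCs has largest eigenvalue $\asymp b^2\sigma^2K\,\Gw$ and trace $\asymp b^2\sigma^2K^2\,\Gm$. Here the FSCs are free parameters, as in the linear step of both algorithms in \cite{fritem}.

Suppose that a linear map $\tilde G$ sends the samples of every $P\in\cV$ to $P'$. Then $G$ is $\tilde G$ composed with an orthogonal projection, so the norms of $\tilde G$ bound those of $G$ from above. In the other direction,
\begin{equation}
1+\Gw/K\lesssim\Gm\lesssim\Gw .
\label{eq:trivial}
\end{equation}
Only $\Gm\gtrsim1$ needs comment. Since the firings are separated by $\gtrsim1/K$, we have $\sum P(t_n)^2\lesssim K\|P\|_2^2+\|P'\|_2^2/K\lesssim K\|P\|_2^2$ on $\cP_K$. Restricting to frequencies between $K/2$ and $K$ shows that $G$ has $K$ singular values $\gtrsim\sqrt K$.

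Our goal is to find the suprema of the gains over the signal and the initial state. The upper bounds will hold on all of $\cX$ or $\cX_+$, and hence for every pulse shape. The lower bounds use a single Dirac impulse, with no firing at either end of the observation window. By continuity, they persist when this impulse is split into $L$ equal impulses at distinct nearby delays.

\section{Noise Gains Without the Zero Frequency}
\label{sec:B}

\subsection{The Nodal Product of the Firing Instants}
Put $\br t=\operatorname{dist}(t,2\pi\mathbb{Z})+1/K$, so that $\br{s+t}\le\br s+\br t$. Consider consecutive firings $t_1<\dots<t_N$ with
\begin{equation}
\gamma:=N-\Theta\in[-1,1/2].
\label{eq:gamma}
\end{equation}
The phase grows by $1-\gamma$ between $t_N$ and $t_1+2\pi$. Hence all $N$ gaps between these nodes on $\TT$ have length $\asymp1/K$. Let $\eta(t)$ be the distance on $\TT$ from $t$ to the nearest node, and define
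\begin{equation}
\Omega(t)=\prod_{n=1}^N2\sin\frac{t-t_n}{2},\qquad
\beta=q+\gamma\,\delta_{t_1},\qquad
W(t)=\exp\int_\TT\log\br{t-\tau}\,d\beta(\tau).
\label{eq:W}
\end{equation}

\begin{lemma}
\label{lem:product}
Let $\theta$ be any function satisfying \eqref{eq:phase} for some constant $\rho_0$ and some $q$ with $\|q\|\le2$, and assume \eqref{eq:gamma}. Then
\[
|\Omega(t)|\asymp K\eta(t)\,W(t),\qquad |\Omega'(t_n)|\asymp K\,W(t_n).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:product}.
\end{proof}

Each impulse thus contributes a power singularity whose exponent is its amplitude in units of $\kappa\delta$. The edge of the window contributes one more, with exponent $\gamma$. The functions $W$ and $\br{\cdot}$ change by bounded factors over distances $O(1/K)$. We use this without comment to replace sums over the nodes by $K$ times the corresponding integrals.

\subsection{A Reconstruction Formula}
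Let $N=2K+r$ with $r$ an integer. As is customary with oversampling, we use the excess samples to localize the interpolation kernel. Choose positive integers $r_1,\dots,r_4$, as equal as possible, with sum $r+3$, and set
\[
E_r(t)=\prod_{i=1}^4\frac{\sin(r_it/2)}{r_i\sin(t/2)} .
\]
This even function belongs to $\cP_{(r-1)/2}$, is a convex combination of exponentials, and satisfies $E_r(0)=1$ and $|E_r(t)|\lesssim(1+r\br t)^{-4}$. For $z\in\mathbb{R}^N$, define
\[
\cS z=\sum_{n=1}^Nz_nS_n,\qquad
S_n(t)=\frac{E_r(t-t_n)\,\Omega(t)}{2\,\Omega'(t_n)\sin\frac{t-t_n}{2}} .
\]
We write $\cS P$ when $z_n=P(t_n)$. Lagrange interpolation of the function $s\mapsto P(s)E_r(t-s)$ in $\cP_{(N-1)/2}$, evaluated at $s=t$, shows that $\cS P=P$ for $P\in\cP_K$. By Lemma~\ref{lem:product},
\begin{equation}
|S_n(t)|\lesssim\frac{W(t)}{W(t_n)}\cdot\frac{1}{K\br{t-t_n}\,(1+r\br{t-t_n})^4}.
\label{eq:Sn}
\end{equation}

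Our bounds involve the two functions
\[
\Phi_\mu(R)=\begin{cases}1,&\mu<1/2,\\ \log^2R,&\mu=1/2,\\ R^{2\mu-1},&\mu>1/2,\end{cases}
\qquad
\Psi_\mu(R)=\begin{cases}1,&\mu<1/2,\\ \log R,&\mu=1/2,\\ R^{2\mu-1},&\mu>1/2.\end{cases}
\]

\begin{lemma}
\label{lem:operator}
Fix $0<\mu\le2$, and regard $\cS$ as a map from $\mathbb{R}^N$ to $L^2(\TT)$.
\begin{enumerate}
\item[(a)] If $\|\beta\|\le\mu+1/R$, then $K\|\cS\|^2\lesssim\Phi_\mu(R)$. If also $\mu\ge1$, then $\|\cS\|_{\HS}^2\lesssim1+R^{2\mu-1}/K$.
\item[(b)] Let $r=1$, and suppose that the positive and negative parts of $\beta$ each have mass at most $\mu<1/2$. Then $K\|\cS\|^2\lesssim1$, and for all $s$ and $t$,
\begin{equation}
\frac{W(t)}{W(s)}\lesssim(K\br{t-s})^{2\mu},\qquad
\int_\TT\Bigl(\frac{W(u)}{W(s)}\Bigr)^{\pm2}\frac{du}{(K\br{u-s})^2}\lesssim\frac1K .
\label{eq:local}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
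See Appendix~\ref{app:operator}.
\end{proof}

\subsection{Stability Guarantees}
For kernel B and integer $\rho$, every period contains exactly $\rho$ firings, so the edge exponent $\gamma$ vanishes. This leads to our first result.

\begin{theorem}
\label{thm:B}
Fix $\lambda\in(0,1)$. Use kernel B with $\rho=2K+r$, where $r$ is an integer and $1\le r\le\varepsilon K$, and let $\cT$ be the firings in $[0,2\pi)$. Then, with suprema over $x\in\cX$ and $\theta_0$,
\[
\sup\Gm\asymp1,\qquad \sup\Gw\asymp\Phi_\lambda(K/r).
\]
For $r=1$, the same holds with $\cX_+$ in place of $\cX$.
\end{theorem}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\cP_K$. The choice $\tilde Gz=(\Pi\cS z)'$ gives $\Gw\le K\|\cS\|^2$ and $\Gm\le\|\cS\|_{\HS}^2$. Since $\beta=q$, the upper bounds follow from \eqref{eq:mass} and Lemma~\ref{lem:operator}(a), with $\mu=\lambda$ for $\Gw$ and $\mu=1$ for $\Gm$. The lower bounds of order one are contained in \eqref{eq:trivial}. The examples for $\lambda\ge1/2$ are constructed in Appendix~\ref{app:examples}.
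\end{proof}

For $K=L$ and Dirac pulses, these lower bounds also apply to the Cram\'er--Rao bound that uses the pulse model. Indeed, at distinct delays and nonzero amplitudes, the map from the $2L$ pulse parameters to the $2L$ real FSC coordinates has an invertible Jacobian. Otherwise, a nonzero $P\in\cP_L$ of mean zero would have a double zero at each $\tau_\ell$. It would then be a multiple of $\prod_\ell\sin^2((t-\tau_\ell)/2)$, whose mean is positive.

\section{Noise Gains With the Zero Frequency}
\label{sec:A}

\subsection{The Linear Trend}
For kernel A, each $P\in\cV$ has a slope $m(P)$, defined by $P(t+2\pi)-P(t)=2\pi m(P)$. The slope of $Y$ is the zeroth FSC. We call $\alpha\in\mathbb{R}^{\cT}$ a \emph{slope rule} if $\sum_n\alpha_nP(t_n)=m(P)$ for all $P\in\cV$.

Keep $N=2K+r$ consecutive nodes satisfying \eqref{eq:gamma}. Let $\zeta$ maximize $|\Omega|$ on the edge gap $(t_N-2\pi,t_1)$. The error of $\cS$ on the linear trend is
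\[
U(t)=t-\sum_{n=1}^Nt_nS_n(t),\qquad \zeta<t<\zeta+2\pi .
\]
Since $\cS$ reproduces $\cP_K$, every $P\in\cV$ satisfies
\begin{equation}
P=\cS P+m(P)\,U\quad\text{on }(\zeta,\zeta+2\pi).
\label{eq:split}
\end{equation}

\begin{lemma}
\label{lem:trend}
Let $r$ be an integer with $1\le r\le\varepsilon K$.
\begin{enumerate}
\item[(a)] We have $|U(t)|\lesssim W(t)/\bigl(W(\zeta)\,K\br{t-\zeta}\bigr)$.
\item[(b)] For $r\ge2$, the vectors in $\mathbb{R}^N$ that annihilate the samples of $\cP_K$ are exactly those of the form $\alpha_n=Q(t_n)/\Omega'(t_n)$ with $Q\in\cP_{(r-2)/2}$. The number $\Delta(Q)=\sum_n\alpha_nt_n$ satisfies $|\Delta(Q)|\lesssim\|Q\|_\infty/(KW(\zeta))$.
\item[(c)] For $r\ge2$ and $Q=E_{r-1}(\cdot-\zeta)$, we have $|\Delta(Q)|\gtrsim1/(KW(\zeta))$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:trend}.
\end{proof}

The cost of the zero frequency is governed by the norm of the best slope rule.

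\begin{lemma}
\label{lem:slope}
\begin{enumerate}
\item[(a)] Suppose that $\cT\supseteq\{t_1,\dots,t_N\}$ and $\|U\|_2^2\lesssim1/K$. Then every slope rule $\alpha$ gives
\[
\Gw\lesssim K\|\cS\|^2+\|\alpha\|^2,\qquad \Gm\lesssim\|\cS\|_{\HS}^2+\|\alpha\|^2/K .
\]
\item[(b)] If $\cT=\{t_1,\dots,t_N\}$ and $r\ge2$, then $\Gw\gtrsim\min\|\alpha\|^2$, where the minimum is over slope rules.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Pi$ project $L^2(\zeta,\zeta+2\pi)$ onto $\cP_K$. The Fourier series of the sawtooth gives $(\Pi t)'=1-D_K(t-\zeta)$. Hence $P'=(\Pi P)'+m(P)D_K(\cdot-\zeta)$ for $P\in\cV$. By \eqref{eq:split}, the samples determine $P$, and we may take
\[
\tilde Gz=(\Pi\cS z)'+(\alpha^{\top}z)\bigl[(\Pi U)'+D_K(\cdot-\zeta)\bigr].
\]
The bracket has squared norm $O(K)$, which proves both bounds.

(b) Slope rules exist by Lemma~\ref{lem:trend}(c). By duality, some $P\in\cV$ has $\sum P(t_n)^2=1$ and $m(P)=\min\|\alpha\|$. Then $P(t_1+2\pi)-P(t_N)\ge2\pi m(P)-2$. This increase occurs over an interval of length $O(1/K)$. If $m(P)\ge1$, the Cauchy--Schwarz inequality gives $\|P'\|_2^2\gtrsim Km(P)^2$. If $m(P)<1$, use \eqref{eq:trivial}.
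\end{proof}

\subsection{Firings Within One Period}
With kernel A, the phase gained in a period depends on the signal. No fixed choice of $\rho$ makes $\gamma$ vanish for all signals, and the following theorem quantifies the consequence.

\begin{theorem}
\label{thm:A}
Fix $\lambda\in(0,1)$. Use kernel A with $\rho=2K+r$, where $r$ is real and $2\le r\le\varepsilon K$, and let $\cT$ be the firings in $[0,2\pi)$. Let $R=K/r$, and take suprema over $x\in\cX_+$ and $\theta_0$.
\begin{enumerate}
\item For every such $r$,
\[
\sup\Gw\gtrsim R^{1+2\lambda},\qquad \sup\Gm\gtrsim1+R^{1+2\lambda}/K .
\]
\item For integer $r$,
\[
\sup\Gw\lesssim R^{1+2\lambda}\Psi_\lambda(R),\qquad \sup\Gm\lesssim1+R^{1+2\lambda}\Psi_\lambda(R)/K .
\]
\item For $r=2$,
\[
\sup\Gw\asymp K^{1+2\lambda}\Psi_\lambda(K),\qquad \sup\Gm\asymp K^{2\lambda}\Psi_\lambda(K).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} By \eqref{eq:trivial}, it suffices to treat $\Gw$. Let $f\in[0,1)$ be the fractional part of $\rho$. Choose $w\in(0,\lambda]$ such that $v:=f+w\in[\lambda,1)$. If $f+\lambda<1$, take $w=\lambda$. Otherwise, take $w$ slightly below $1-f$.

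Let $q=w\delta_\pi$ and $0<\theta_0<1-v$. The window contains exactly $N=2K+\lfloor r\rfloor$ firings, and $\gamma=-v$. Since $t_1$ and $\zeta$ are within $O(1/K)$ of $0$,
\[
W(t)\asymp\br{t-\pi}^{w}\br t^{-v},\qquad W(\zeta)\asymp K^{v}.
\]
Apply Lemma~\ref{lem:trend}(b) with $\lfloor r\rfloor$. Every slope rule comes from some $Q$ with $\Delta(Q)=1$, so $\|Q\|_\infty\gtrsim K^{1+v}$. By Lemma~\ref{lem:product},
\begin{equation}
\|\alpha\|^2\asymp K^{-2}\sum_n Q(t_n)^2\,\br{t_n}^{2v}\br{t_n-\pi}^{-2w}.
\label{eq:alphalow}
\end{equation}
Bernstein's inequality gives $|Q|\ge\|Q\|_\infty/2$ on an arc of length $2/r$. This arc contains $\gtrsim R$ nodes at distance at least $1/(2r)$ from $0$. Therefore
\[
\|\alpha\|^2\gtrsim K^{2v}R\,r^{-2v}=R^{1+2v}\ge R^{1+2\lambda}.
\]
For $r=2$, the polynomial $Q$ is constant and $v=w=\lambda$. Summing \eqref{eq:alphalow} over $t_n\in[\pi/2,3\pi/2]$ then gives $\|\alpha\|^2\gtrsim K^{1+2\lambda}\Psi_\lambda(K)$. Lemma~\ref{lem:slope}(b) yields the lower bounds in parts 1 and 3.

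\emph{Upper bounds.} Let $r$ be an integer, $q\ge0$, and $v=q(\TT)<1$. The window contains at least $N=\rho$ firings, and we use the first $N$. Then $\gamma=-v$ and $\|\beta\|\le2\lambda+1/R$. We apply Lemma~\ref{lem:operator}(a) with $\mu=\max(1,2\lambda)$. Since $2\mu-1\le1+2\lambda$,
\[
K\|\cS\|^2\lesssim R^{1+2\lambda},\qquad\|\cS\|_{\HS}^2\lesssim1+R^{1+2\lambda}/K .
\]
Translate time so that $\zeta=0$. By \eqref{eq:W},
\begin{equation}
\frac{W(0)}{W(t)}\asymp\exp\int\log\frac{K\br t\br\tau}{\br{t-\tau}}\,dq(\tau).
\label{eq:ratio}
\end{equation}
The fraction in the logarithm is at least $1/2$. Hence $W(t)\lesssim W(0)$, and Lemma~\ref{lem:trend}(a) gives $\|U\|_2^2\lesssim1/K$.

The same fraction is at most
\[
K\br t\Bigl(1+\frac{\br t}{\br{t-\tau}}\Bigr)\le F_\tau(t):=R\,(1+r\br t)^2\Bigl(1+\frac1{r\br{t-\tau}}\Bigr).
\]
We have $1\le F_\tau\le2R^2(1+r\br t)^2$ and $2v\le2\lambda+1/R$, so $F_\tau^{2v}\lesssim F_\tau^{2\lambda}(1+r\br t)^2$. Take the slope rule $\alpha_n=Q(t_n)/(\Omega'(t_n)\Delta(Q))$ with $Q=E_{r-1}$. Lemma~\ref{lem:trend}(c) and Jensen's inequality in \eqref{eq:ratio} give
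\begin{align*}
\|\alpha\|^2&\lesssim K\int_\TT\frac{W(0)^2}{W(t)^2}\,\frac{dt}{(1+r\br t)^{8}}
\lesssim KR^{2\lambda}\sup_\tau\int_\TT\Bigl(1+\frac1{r\br{t-\tau}}\Bigr)^{2\lambda}\frac{dt}{(1+r\br t)^{2}}\\
&\lesssim R^{1+2\lambda}\Bigl(1+\int_{1/R}^1u^{-2\lambda}\,du\Bigr)\lesssim R^{1+2\lambda}\Psi_\lambda(R).
\end{align*}
Lemma~\ref{lem:slope}(a) now proves part 2 and completes part 3.
\end{proof}

Part 1 does not depend on clustering of the pulses. Its proof needs only $W(\zeta)\asymp K^v$ and $W(t)\lesssim\br t^{-v}$. These hold for every nonnegative $q$ of mass $w$ supported in $[\pi/2,3\pi/2]$.

\subsection{One Firing Beyond the Period}
The slope is the increase of $P$ over a period, divided by $2\pi$. This suggests comparing a firing in the second period with the reconstruction one period earlier. The comparison is stable a fixed number of firings away from the edge, where $U$ is already small.

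\begin{theorem}
\label{thm:late}
Fix $\lambda\in(0,1/2)$. There is $J_0=J_0(\lambda)$ such that the following holds for integers $J_0\le J\le K$. Use kernel A with $\rho=2K+1$, let $t_1<t_2<\cdots$ be consecutive firings, and let
\[
\cT=\{t_1,\dots,t_{2K+1}\}\cup\{t_{2K+1+J}\}.
\]
For every $x\in\cX$ and every $\theta_0$, these $2K+2$ firings determine the FSCs of $x$ for $|k|\le K$, and
\[
\Gw\asymp\Gm\asymp1 .
\]
\end{theorem}
\begin{proof}
Take $N=2K+1$. Here $\|q\|\le\lambda$ and $\gamma=-q(\TT)$, so \eqref{eq:gamma} holds. The positive and negative parts of $\beta=q-q(\TT)\delta_{t_1}$ each have mass at most $\lambda$. Lemma~\ref{lem:operator}(b), together with \eqref{eq:Sn} and Lemma~\ref{lem:trend}(a), gives
\[
K\|\cS\|^2\lesssim1,\qquad\sup_t\sum_nS_n(t)^2\lesssim1,\qquad\|U\|_2^2\lesssim\frac1K,\qquad|U(t)|\lesssim(K\br{t-\zeta})^{2\lambda-1}.
\]
Let $t_*=t_{N+J}-2\pi$. Then $\theta(t_*)-\theta(t_1)=J-1+\gamma$. For large $J_0$, it follows that $t_*\in(\zeta,\zeta+2\pi)$ and $K\br{t_*-\zeta}\gtrsim J$. Since $2\lambda<1$, we may choose $J_0$ so that $|U(t_*)|\le1$.

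For $P\in\cV$, we have $P(t_{N+J})=P(t_*)+2\pi m(P)$. Substituting \eqref{eq:split} gives
\[
m(P)=\frac{P(t_{N+J})-\sum_{n=1}^NS_n(t_*)P(t_n)}{2\pi+U(t_*)} .
\]
This is a slope rule of bounded norm. Lemma~\ref{lem:slope}(a) and \eqref{eq:trivial} give the bounds on the gains. By \eqref{eq:split}, the samples determine every $P\in\cV$. Hence the firings determine $Y$ up to a constant, and so they determine $y$.
\end{proof}

Algorithm~\ref{alg} gives the resulting method for $K=L$. If the Fourier transform of $h$ does not vanish at the integers $|k|\le L$, its last step recovers noiseless amplitudes of either sign and off-grid delays exactly \cite{vetterli}.

\begin{algorithm}[h]
\caption{Reconstruction with one late firing ($K=L$, $b>2c$, $\rho=2L+1$, $J_0\le J\le L$).}
\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $t_n$ for $n\in\{1,\dots,2L+1\}\cup\{2L+1+J\}$.
\State Find the unique $Y\in\cP_L+\mathbb{R}\,t$ with $Y(t_n)=n\kappa\delta-bt_n$ for these $n$.
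\State Read off the $2L+1$ FSCs of $y=Y'$.
\State Divide by the pulse spectrum and apply the annihilating filter.
\Statex \textbf{Output:} $\{(a_\ell,\tau_\ell)\}_{\ell=1}^L$.
\end{algorithmic}
\end{algorithm}

\subsection{IF-TEM Parameter Selection}
For kernel B at integer $\rho$, the oversampling factor $b/(b-c)$ is not needed for a bounded mean-square gain. If $b>2c$, it is not needed for the worst direction either. If $b\le2c$ and negative pulses may occur, a bounded worst-direction gain requires an excess $r$ proportional to $K$, and any sufficiently small fixed proportion is enough.

For kernel A and one observed period, a bounded mean-square gain requires $r\gtrsim K^{2\lambda/(1+2\lambda)}$, and a bounded worst-direction gain requires $r\gtrsim K$. For positive pulses, integer $r\le\varepsilon K$, and $b>2c$, these conditions are also sufficient.

The advantage of kernel B is much smaller for weak signals at an integer rate. Take $x=0$ and $\rho=N=2K+2$, so that the firings are uniform, and give the samples of $Y$ unit noise variance. With kernel B, each Fourier coefficient of $Y$ has variance $1/N$. With kernel A, the slope is estimated by the alternating sum of the samples and has variance $N/\pi^2$. The $k$th normalized discrete Fourier coefficient of $(t_n)$ has modulus $\pi/(N|\sin(\pi k/N)|)$. Removing the trend therefore raises the variance at $k\ne0$ to $(1+\sin^{-2}(\pi k/N))/N$. After weighting by $k^2$, the ratio of the mean-square errors tends to
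\[
1+\frac{24}{\pi^3}\int_0^{\pi/2}\frac{u^2}{\sin^2u}\,du=1+\frac{24\ln2}{\pi^2},
\]
or about $4.3$~dB. This is comparable to the improvement reported in \cite{fritem}, although that experiment measures the error after pulse fitting.

\section{Conclusions}
\label{sec:concl}
For positive pulses observed over one period at a nominal rate of $2K+2$ firings, removing the zero frequency improves the worst-case Cram\'er--Rao bound on the mean-square FSC error by a factor of exact order $K^{2\lambda}\Psi_\lambda(K)$. When $b>2c$, moving one recorded firing past the period achieves the same order of error and keeps the zeroth coefficient.

Two questions remain for $b\le2c$. For growing $r$, the bounds in Theorem~\ref{thm:A} differ by the factor $\Psi_\lambda(R)$, and we have not proved an analogue of Theorem~\ref{thm:late}. Also, Theorem~\ref{thm:A} does not exclude better decoders that impose the pulse model while estimating the FSCs.

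\appendices

\section{Proof of Lemma~\ref{lem:product}}
\label{app:product}
Let $\Lambda(t)=\log|2\sin(t/2)|=-\sum_{k\ge1}k^{-1}\cos kt$. We use the elementary estimates
\begin{equation}
|D_K(t)|\lesssim\frac1{\br t},\qquad-\sum_{k=1}^K\frac{\cos kt}{k}=\log\br t+O(1),\qquad\sum_n\frac1{(K\br{t-t_n})^{2}}\lesssim1 .
\label{eq:elementary}
\end{equation}
For the second, compare with the harmonic sum when $|t|\le1/K$, and bound the tail of $\Lambda$ by summation by parts when $1/K<|t|\le\pi$.

Let $I_n=\{s:|\theta(s)-\theta(t_n)|\le1/2\}$. This interval has length $\asymp1/K$ and unit mass for the measure $\theta'(s)\,ds$. Set
\[
e_n=\Lambda(t-t_n)-\int_{I_n}\Lambda(t-s)\,\theta'(s)\,ds .
\]
Fix a large constant $C$. There are $O(1)$ nodes within distance $C/K$ of $t$, and for each of them the integral equals $-\log K+O(1)$. Together they contribute $\log(K\eta(t))+O(1)$ to $\sum_ne_n$.

For the other nodes, Taylor's formula gives
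\[
|e_n|\lesssim\frac1{\br{t-t_n}}\Bigl|\int_{I_n}(s-t_n)\,\theta'(s)\,ds\Bigr|+\frac1{(K\br{t-t_n})^2}.
\]
Substitute $u=\theta(s)-\theta(t_n)$ in the integral and pair $u$ with $-u$. This bounds the integral by the oscillation of $1/\theta'$ on $I_n$. By \eqref{eq:phase} and \eqref{eq:elementary}, the oscillation is $\lesssim K^{-2}\int\br{t_n-\tau}^{-1}d|q|(\tau)$. The Cauchy--Schwarz inequality and \eqref{eq:elementary} give
\[
\sum_n\frac1{K^2\br{t-t_n}\br{t_n-\tau}}\lesssim1
\]
uniformly in $\tau$. Hence these nodes contribute $O(1)$, and $\sum_ne_n=\log(K\eta(t))+O(1)$.

The union of the $I_n$ has mass $N=\Theta+\gamma$. It differs from a full period by an interval of mass $|\gamma|$, which lies within $O(1/K)$ of $t_1$ on $\TT$. Therefore
\[
\sum_n\int_{I_n}\Lambda(t-s)\,\theta'(s)\,ds=\int_\TT\Lambda(t-s)\,\theta'(s)\,ds+\gamma\log\br{t-t_1}+O(1).
\]
Since $\Lambda$ has mean zero, \eqref{eq:phase} and \eqref{eq:elementary} show that the integral over $\TT$ is $\int\log\br{t-\tau}\,dq(\tau)+O(1)$. This proves the estimate for $|\Omega(t)|$. Letting $t\to t_n$ gives the estimate for $|\Omega'(t_n)|$. \hfill$\square$

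\section{Proof of Lemma~\ref{lem:operator}}
\label{app:operator}
Write
\begin{equation}
\cS z(t)=\frac{\Omega(t)}{KW(t)}\sum_n\tilde z_n\,\frac{W(t)}{W(t_n)}\,\frac{E_r(t-t_n)}{2\sin\frac{t-t_n}2},
\qquad\tilde z_n=\frac{KW(t_n)}{\Omega'(t_n)}\,z_n .
\label{eq:rewrite}
\end{equation}
By Lemma~\ref{lem:product}, $|\tilde z_n|\asymp|z_n|$ and the prefactor is $O(\eta(t))$. We split $W(t)/W(t_n)$ into $1$ and a remainder.

\emph{The unweighted part.} Since $E_r$ is a convex combination of exponentials, it suffices to bound this part with $E_r=1$. Let $t_i$ be the node nearest to $t$. The term $n=i$ is $O(|z_i|)$. For $n\ne i$,
\[
\csc\frac{t-t_n}2=\csc\frac{t_i-t_n}2+O\Bigl(\frac1{K\br{t_i-t_n}^2}\Bigr).
\]
By the inequality of Montgomery and Vaughan \cite{mv}, if the points $t_n/2\pi$ are separated by at least $s_0$ modulo $1$, then the matrix with zero diagonal and off-diagonal entries $\csc((t_i-t_n)/2)$ has norm at most $1/s_0$. Here this is $O(K)$. The matrix of error bounds has row and column sums $O(K)$. Since $\eta\lesssim1/K$ and each node is nearest on an interval of length $O(1/K)$, the unweighted part has squared $L^2$ norm $\lesssim\|z\|^2/K$.

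\emph{A family of positive kernels.} Put $d=\br{t-s}$ and
\[
k_{\mu,\tau}(t,s)=d^{\mu-1}\br{s-\tau}^{-\mu}(1+rd)^{-3}.
\]
We claim that the integral operator with this kernel has squared norm $\lesssim\Phi_\mu(R)$ on $L^2(\TT)$.

For $\mu<1/2$, translate $\tau$ to $0$ and compare with $|t-s|^{\mu-1}|s|^{-\mu}$ on $\mathbb{R}$, using the three lifts $t$ and $t\pm2\pi$. This kernel is homogeneous of degree $-1$, and $\int_{\mathbb R}|1-s|^{\mu-1}|s|^{-\mu-1/2}ds<\infty$. Schur's test with the weight $|s|^{-1/2}$ gives a bounded norm.

For $\mu\ge1/2$, the part with $\br{s-\tau}>1/r$ is dominated by the convolution kernel $r^\mu d^{\mu-1}(1+rd)^{-3}$, whose integral is $O(1)$. The other part has squared Hilbert--Schmidt norm
\[
\int_\TT\frac{\br t^{2\mu-2}\,dt}{(1+r\br t)^{6}}\int_{\br s\le1/r}\br s^{-2\mu}\,ds\lesssim\Phi_\mu(R).
\]
This proves the claim. For $\mu\ge1$, the same computation without the restriction on $s$ gives $\iint k_{\mu,\tau}^2\lesssim R^{2\mu-1}$.

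\emph{Part (a).} Let $\Av$ denote an average over $\tau$ with respect to a probability measure that does not depend on $t$ or $s$. Put $p_\tau=d/\min(\br{s-\tau},\br{t-\tau})$. Then $|\log(\br{t-\tau}/\br{s-\tau})|\le\log(1+p_\tau)$, and Jensen's inequality gives
\begin{equation}
\Bigl|\frac{W(t)}{W(s)}-1\Bigr|\le\Av\bigl[(1+p_\tau)^{\mu+1/R}-1\bigr]\lesssim(1+rd)\Av\bigl[p_\tau^{\mu}+p_\tau^{\min(\mu,1)}\bigr].
\label{eq:jensen}
\end{equation}
In the last step we used $p_\tau^{1/R}\le(Kd)^{1/R}\lesssim1+rd$.

Hence the remainder in \eqref{eq:rewrite} is $\lesssim K^{-1}\sum_n|z_n|\,k(t,t_n)$, where $k$ is an average of the kernels $k_{\mu,\tau}$, $k_{\min(\mu,1),\tau}$, and their transposes. Let $f$ equal $|z_n|$ on the points nearest to $t_n$, so that $\|f\|_2^2\asymp\|z\|^2/K$. The last sum is $\lesssim\int k(t,s)f(s)\,ds$, and the claim gives $K\|\cS\|^2\lesssim\Phi_\mu(R)$. For $\mu\ge1$, \eqref{eq:Sn} and \eqref{eq:jensen} give
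\[
\|\cS\|_{\HS}^2\lesssim\frac1K\iint\bigl(d^{-2}+k(t,s)^2\bigr)\,ds\,dt\lesssim1+\frac{R^{2\mu-1}}K .
\]

\emph{Part (b).} Apply Jensen's inequality separately to the positive and negative parts of $\beta$. This gives
\begin{equation}
\frac{W(t)}{W(s)}\le\Av_{\tau,\tau'}\Bigl(1+\frac{d^\mu}{\br{s-\tau}^\mu}\Bigr)\Bigl(1+\frac{d^\mu}{\br{t-\tau'}^\mu}\Bigr).
\label{eq:two}
\end{equation}
Replacing $\beta$ by $-\beta$ gives a bound of the same form for the reciprocal. Note that $|u-1|\le\max(u,1/u)-1$ for $u>0$. Thus $|W(t)/W(s)-1|/d$ is dominated by averages of $k_{\mu,\tau}$, of its transpose, and of
\[
d^{2\mu-1}\br{s-\tau}^{-\mu}\br{t-\tau'}^{-\mu}\lesssim\int_\TT k_{\mu,\tau'}(u,t)\,k_{\mu,\tau}(u,s)\,du .
\]
For this inequality, integrate only over $|u-t|\le d/2$. All three kernels define bounded operators, so $K\|\cS\|^2\lesssim1$.

Since $\br\cdot\ge1/K$, \eqref{eq:two} implies the first estimate in \eqref{eq:local}. It also gives
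\[
\Bigl(\frac{W(t)}{W(s)}\Bigr)^{\pm2}\frac1{(Kd)^2}
\lesssim K^{2\mu-2}\Av\bigl[d^{2\mu-2}+d^{4\mu-2}\br{t-\tau'}^{-2\mu}\bigr]
\lesssim K^{2\mu-2}\Av\bigl[d^{2\mu-2}+\br{t-\tau'}^{2\mu-2}\bigr].
\]
Integration in $t$ yields $O(1/K)$, because $2\mu-2<-1$. \hfill$\square$

\section{Examples for Theorem~\ref{thm:B}}
\label{app:examples}
Let $\lambda\ge1/2$ and $\theta_0=1/2$. The firing set is $2\pi$-periodic, and we represent its points in $(-\pi,\pi]$. In each case we exhibit a test polynomial $P$ for \eqref{eq:gains}.

For the first two cases, take $q=-\lambda\delta_0$. The test polynomial is the nodal product of an auxiliary encoder that fires $2K$ times per period. Given a measure $\tilde q$ with $\|\tilde q\|\le(1-\lambda)/2$, define
\[
\varphi(0)=\frac12,\qquad\varphi'(t)=\frac1{2\pi}\Bigl(2K+\int\bigl(D_K(t-\tau)-1\bigr)\,d(q+\tilde q)(\tau)\Bigr).
\]
Since $|D_K-1|\le2K$, we have $\varphi'\asymp K$. Let $P\in\cP_K$ be the nodal product of the $2K$ points in a period where $\varphi$ is an integer. Lemma~\ref{lem:product} gives $|P|\asymp|\sin\pi\varphi|\,W$, where $W$ is the weight of $q+\tilde q$. In each gap between its zeros, $|P|$ rises from $0$ to $\asymp W$. At a true firing, $\theta$ is an integer. Consequently,
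\begin{equation}
\|P'\|_2^2\gtrsim K^2\int_\TT W^2,\qquad|P(t_n)|\lesssim W(t_n)\min\bigl(1,|\theta(t_n)-\varphi(t_n)|\bigr).
\label{eq:test}
\end{equation}

\emph{Case 1: $\lambda>1/2$.} Take $\tilde q=0$. Then $W=\br t^{-\lambda}$ and $\theta-\varphi=rt/2\pi$. By \eqref{eq:test}, $\|P'\|_2^2\gtrsim K^{2\lambda+1}$, while
\[
\sum_nP(t_n)^2\lesssim K\int_\TT\br t^{-2\lambda}\min(1,r\br t)^2\,dt\lesssim Kr^{2\lambda-1}.
\]
Hence $\Gw\gtrsim R^{2\lambda-1}$.

\emph{Case 2: $\lambda=1/2$.} Let $-\tilde q$ be the image of the measure $(4+w)^{-2}dw$ on $(0,\infty)$ under the map $w\mapsto\tau=e^{-w}/r$. Its mass is $1/4$. Put $u=\log(1/(r\br t))$, so that $u\le\log R$ and $|du|=dt/\br t$.

We have $\br{t-\tau}\asymp\max(\br t,\tau)$ unless $\br t/2<\tau<2\br t$. This exceptional range has bounded length in $w$. On it, the logarithm of the ratio of the two quantities has a bounded integral, because $\br{t-\tau}\ge|\tau-|t||$. Therefore
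\[
\int\log\br{t-\tau}\,d\tilde q(\tau)=\frac{\log r}4+\int_0^\infty\frac{\min(u,w)}{(4+w)^2}\,dw+O(1).
\]
The integral on the right equals $\log(1+u/4)$ for $u\ge0$ and $u/4$ for $u<0$. Thus
\[
W(t)^2\asymp\frac{\sqrt r}{\br t}\times\begin{cases}(1+u)^2,&u\ge0,\\ e^{u/2},&u<0.\end{cases}
\]

Next, $|\int_0^t(D_K(s-\tau)-1)\,ds|\lesssim\min(1,|t|/\tau)$. This follows from the uniform boundedness of the sums $\sum_{k\le K}k^{-1}\sin kt$ and, when $|t|\le\tau/2$, from \eqref{eq:elementary}. For $u\ge0$ we obtain
\[
|\theta(t)-\varphi(t)|\lesssim e^{-u}+\int_0^\infty\frac{\min(1,e^{w-u})}{(4+w)^2}\,dw\lesssim\frac1{1+u}.
\]
Now \eqref{eq:test} gives $\|P'\|_2^2\gtrsim K^2\sqrt r\log^3R$ and $\sum_nP(t_n)^2\lesssim K\sqrt r\log R$. Hence $\Gw\gtrsim\log^2R$.

\emph{Case 3: positive pulses and $r=1$.} Take $q=\lambda\delta_0$, so that $W=\br t^\lambda$. Let $P=\cS z\in\cP_K$ interpolate the values $z_n=\br{t_n}^{-\lambda}\operatorname{sgn}\Omega'(t_n)$ at the nodes in $(0,1)$, and zero at the other nodes. With $Z(t)=\int_0^t\br s^{-2\lambda}ds$, we have $\|z\|^2\asymp KZ(1)$. For $-1<t<0$, all nonzero terms $z_nS_n(t)$ have the same sign, and so
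\[
|P(t)|\gtrsim K\eta(t)\,\br t^{\lambda}\int_0^1\frac{\br s^{-2\lambda}}{\br t+\br s}\,ds\gtrsim K\eta(t)\,\br t^{\lambda-1}Z(|t|).
\]
Since $P$ vanishes at the nodes in $(-1,0)$, summing over the gaps between them gives
\[
\Gw\gtrsim\frac1{Z(1)}\int_{C/K}^{1/2}\br t^{2\lambda-2}Z(t)^2\,dt
\]
for a constant $C$. If $\lambda>1/2$, then $Z\asymp K^{2\lambda-1}$ on $[1/4,1]$. If $\lambda=1/2$, then $Z(t)=\log(1+Kt)$. In both cases $\Gw\gtrsim\Phi_\lambda(K)$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:trend}}
\label{app:trend}
Comparing $\zeta$ with the midpoint of its gap in Lemma~\ref{lem:product} shows that $\eta(\zeta)\asymp1/K$. For $|\zeta'-\zeta|\le\eta(\zeta)/2$ and real $\xi$,
\begin{equation}
|\Omega(\zeta'+j\xi)|=|\Omega(\zeta')|\prod_n\Bigl(1+\frac{\sinh^2(\xi/2)}{\sin^2((\zeta'-t_n)/2)}\Bigr)^{1/2}\gtrsim W(\zeta)\,e^{c_1K|\xi|}
\label{eq:growth}
\end{equation}
with a constant $c_1>0$. Indeed, for $|\xi|\le1$, every node within distance $|\xi|$ of $\zeta'$ contributes a factor of at least $\sqrt2$. For $|\xi|>1$, every factor is at least $\cosh(\xi/2)\ge e^{|\xi|/10}$. We take $\varepsilon\le c_1$.

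We use a periodic form of Hermite's contour formula. Let $F$ be meromorphic and $2\pi$-periodic, with no pole on the line $\operatorname{Re}z=\zeta'$, and exponentially decaying as $|\operatorname{Im}z|\to\infty$. Integration around the strip $\zeta'<\operatorname{Re}z<\zeta'+2\pi$ gives
\begin{equation}
\sum\operatorname{Res}F(z)=0,\qquad\sum\operatorname{Res}\,zF(z)=\int_{\mathbb R}F(\zeta'+j\xi)\,d\xi ,
\label{eq:residue}
\end{equation}
where the sums run over the poles in the strip.

\emph{Part (a).} Let $t\in(\zeta,\zeta+2\pi)$ not be a node. Choose $\zeta'\in\{\zeta,\zeta\pm\eta(\zeta)/2\}$ so that $t$ lies in the strip, at distance $\gtrsim\br{t-\zeta}$ from its sides. Apply \eqref{eq:residue} to
\[
F(z)=\frac{E_r(t-z)}{2\,\Omega(z)\sin\frac{z-t}2}.
\]
The residues of $zF(z)$ sum to $U(t)/\Omega(t)$. On the line of integration, $|E_r(t-z)|\le e^{r|\xi|/2}$ and $|\sin((z-t)/2)|\gtrsim\br{t-\zeta}$. The claim follows from \eqref{eq:growth} and $|\Omega(t)|\lesssim W(t)$. At the nodes, $U$ vanishes.

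\emph{Part (b).} The first identity in \eqref{eq:residue}, with $F=PQ/\Omega$ and $P\in\cP_K$, shows that $\alpha$ annihilates the samples of $\cP_K$. These vectors form a space of dimension $r-1=N-(2K+1)$, so they exhaust the annihilator. The second identity gives
\begin{equation}
\Delta(Q)=\int_{\mathbb R}\frac{Q(\zeta+j\xi)}{\Omega(\zeta+j\xi)}\,d\xi .
\label{eq:Delta}
\end{equation}
By the maximum principle, $|Q(\zeta+j\xi)|\le e^{r|\xi|/2}\|Q\|_\infty$. Now use \eqref{eq:growth}.

\emph{Part (c).} We must rule out cancellation in \eqref{eq:Delta}. Since $1\le E_{r-1}(j\xi)\le\cosh(r\xi/2)$, the bound \eqref{eq:growth} gives
\[
\Omega(\zeta)\Delta(Q)=I+O\Bigl(\frac1{KR^2}\Bigr),\qquad I=\int_{\mathbb R}\frac{\Omega(\zeta)}{\Omega(\zeta+j\xi)}\,d\xi .
\]
Put $\psi_n=\cot((\zeta-t_n)/2)$ and substitute $u=\tanh(\xi/2)$. Then
\[
I=2\int_{-1}^1(1-u^2)^{N/2-1}\chi(u)\,du,\qquad\chi(u)=\prod_n\frac1{1+j\psi_nu}.
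\]
The four nodes nearest to $\zeta$ have $|\psi_n|\gtrsim K$, so $|\chi(u)|\lesssim(1+K|u|)^{-4}$. Together with $0\le1-(1-u^2)^{N/2-1}\le Nu^2$, this yields $I=2\int_{\mathbb R}\chi(u)\,du+O(K^{-2})$.

Now $\chi$ is the Fourier transform of the density $f$ of $\sum_n\psi_nX_n$, where the $X_n$ are independent exponential variables of mean one. This density is a convolution of log-concave densities and is therefore log-concave. Its mean is $\sum_n\psi_n=2\Omega'(\zeta)/\Omega(\zeta)=0$, by the choice of $\zeta$. Its variance is $\sum_n\psi_n^2\lesssim K^2$. A log-concave density on $\mathbb{R}$ with mean zero and variance one is at least $1/8$ at the origin \cite[Lemma~5.5]{lv}. Hence $\int_{\mathbb R}\chi=2\pi f(0)\gtrsim1/K$.

None of these constants deteriorates as $\varepsilon$ decreases. Since $K\ge R\ge1/\varepsilon$, both error terms are negligible for small $\varepsilon$. Therefore $|\Delta(Q)|\gtrsim1/(K|\Omega(\zeta)|)\asymp1/(KW(\zeta))$. \hfill$\square$

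\end{document}
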